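# Approximate Integer Decompositions from a Node Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Shepherd proved that the cut relaxation for a 0-1 proper or downward monotone function has the 2-approximate integer decomposition property, and that the decomposition can be computed in polynomial time. Their proof rests on Mader's splitting-off theorem, the Nash-Williams–Tutte theorem, and an algorithm for packing spanning trees under capacities. We give a short, self-contained proof that uses none of these and contracts no sets. Both cases follow from a single application of an elementary lemma on Eulerian digraphs with ordered nodes. The only subroutine of the resulting algorithm is a minimum cut computation.

**Keywords:** network design, integer decomposition, Eulerian digraph, node ordering.

## 1 Introduction

This article gives a simpler proof of the main theorem of Chekuri and Shepherd [4] on decomposing fractional solutions to network design problems. Let $G=(V,E)$ be an undirected graph, and let $f:2^V\to\{0,1\}$ satisfy $f(\emptyset)=0$. Writing $\delta(X)$ for the set of edges with exactly one end in $X$, the cut relaxation is
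$$P(G,f)=\{x\in[0,1]^E : x(\delta(X))\ge f(X)\text{ for all }X\subseteq V\}.$$
Its integer points are the *$f$-connectors*.

The function $f$ is *proper* if the sets on which it vanishes are closed under complements and disjoint unions. It is *downward monotone* if $f(X)\ge f(Y)$ whenever $\emptyset\ne X\subseteq Y$.

**Theorem 1.1 (Chekuri, Shepherd [4, Theorem 1.5])** *Let $f$ be a $\{0,1\}$ function that is proper or downward monotone. Let $x\in P(G,f)$, and let $k$ be a positive integer with $kx$ integral. Then there are $f$-connectors $h_1,\dots,h_k$ with $h_1+\dots+h_k\le 2kx$. They can be found in time polynomial in the size of $G$ and in $\log k$.*

As in [4], the output is a list of connectors with integer multiplicities. The algorithm is told which of the two classes contains $f$, but never evaluates $f$.

### 1.1 Decompositions from Orderings

A digraph is *Eulerian* if in-degree equals out-degree at every node. Let $\rho(X)$ denote the number of arcs entering $X$. When the nodes are linearly ordered, $\min X$ is the earliest node of $X$. Our proof is built on the following statement.

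**Lemma 1.2 (The Ordered Packing Lemma)** *Let $D$ be an Eulerian digraph on a linearly ordered node set $V$, and let $r:V\to\{0,1,\dots,k\}$ satisfy*
$$\rho(X)\ge r(\min X)\qquad\text{for every nonempty }X\subseteq V. \tag{1}$$
*Then there are disjoint arc sets $B_1,\dots,B_k$ such that each node $v$ is reachable from an earlier node in at least $r(v)$ of them. They can be listed, with multiplicities, in polynomial time when $k$ and the numbers of parallel arcs are given in binary.*

The earlier node may differ from one $B_i$ to another. Because no root is prescribed, one application of the lemma builds all the components of all the connectors. For proper functions we apply it to a greedy ordering. For downward monotone functions we add one node and place it first. In both cases, counting the arcs that enter a minimum cut shows that the right nodes end up in the same component.

The proof in [4] is organized differently. For proper functions, it removes Steiner nodes by Mader's theorem and locates a minimal deficient set. It then packs spanning trees in that set by the Nash-Williams–Tutte theorem, contracts the set, and recurses. Downward monotone functions need a second construction, which combines several tree packings with a partial splitting-off. The time bound relies on a capacitated tree-packing algorithm.

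Here one induction on the last node replaces both constructions and all three outside results. We still split off arcs, but the statement we need has a short direct proof, given in full.

### 1.2 Further Related Work

The closest relative of Lemma 1.2 is the theorem of Bang-Jensen, Frank and Jackson [1] on packing arborescences with a common root. The method of splitting off a node and later reinserting it is taken from that work and its weighted versions [10, 3]. Chekuri and Shepherd apply [1] to a bidirected fractional solution when discussing prize-collecting Steiner trees, though not in their proof of Theorem 1.1. For Steiner forest packing in graphs that are not Eulerian, see Zeng [11] and the references there.

Several smaller ideas are also borrowed. Lemma 3.1 is proved by the usual uncrossing argument for Eulerian splitting-off; see Frank [5], Jackson [7] and, for set functions, Bertsimas and Teo [2]. The argument goes back to Lovász [8]. The uncrossing in Lemma 4.2 comes from [4, Theorem 4.1]. Attaching a new node by a minimal set of edges is a standard device in connectivity augmentation [6]. Our greedy ordering resembles the maximum adjacency ordering [9], with connectivity in place of adjacency.

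To our knowledge, the ordered form of the packing lemma and the derivation of Theorem 1.1 from it are new.

## 2 Preliminaries

Digraphs may have parallel arcs but no loops. Paths are directed and simple. *Components* of an arc set are taken on the whole node set, ignoring directions.

In an Eulerian digraph, $2\rho(X)$ is the number of arcs with exactly one end in $X$. Hence $\rho(X)=\rho(V-X)$, and comparing the contribution of each arc to the two sides gives
$$\rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y), \tag{2}$$
$$\rho(X-Y)+\rho(Y-X)\le\rho(X)+\rho(Y). \tag{3}$$
Inequality (3) is strict if some arc joins $X\cap Y$ and $V-(X\cup Y)$.

For $v\notin S$, define
$$\lambda(S,v)=\min\{\rho(Y): v\in Y\subseteq V-S\}.$$
This is $0$ if $S=\emptyset$, and otherwise it is the value of a minimum $S$–$v$ cut. Write $V_{<v}$ for the set of nodes before $v$, and $V_{\ge v}$ for its complement. Condition (1) says exactly that $\lambda(V_{<v},v)\ge r(v)$ for every $v$.

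A *packing* is a list of disjoint arc sets $B_1,\dots,B_k$, which we call its *colours*.

**Claim 2.1** *Let $a\in Y\subseteq V-S$, and suppose that $a$ is reachable from $S$ in at least $\rho(Y)$ colours of a packing. Then, for every $i$, each arc of $B_i$ entering $Y$ lies on an $S$–$a$ path in $B_i$.*

**Proof:** Choose $S$–$a$ paths in $\rho(Y)$ different colours. They are arc-disjoint and each enters $Y$, so together they contain every arc entering $Y$. An arc of $B_i$ can lie only on the path chosen from $B_i$. ■

## 3 Packing Along an Ordering

This section proves Lemma 1.2. To *split off* two arcs $us,sw$ is to replace them by an arc $uw$, or to delete them if $u=w$. The digraph remains Eulerian. The value $\rho(X)$ drops by one if $X$ separates $s$ from both $u$ and $w$, and is otherwise unchanged.

**Lemma 3.1** *Let $D$ and $r$ be as in Lemma 1.2, and suppose that the last node $s$ has $r(s)=0$. Then every arc $us$ can be split off with some arc $sw$ so that (1) still holds.*

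**Proof:** Put $p(\emptyset)=0$ and $p(X)=r(\min X)$ for nonempty sets $X$ avoiding the first node. Extend $p$ to all sets by $p(X)=p(V-X)$. Taking $X=V$ in (1) shows that $r$ vanishes at the first node, so (1) is equivalent to $\rho\ge p$. Since $s$ is last and $r(s)=0$, we also have $p(X+s)=p(X)$.

Any two nonempty proper subsets $X,Y$ of $V$ satisfy
$$p(X)+p(Y)=p(X\cap Y)+p(X\cup Y)\quad\text{or}\quad p(X)+p(Y)=p(X-Y)+p(Y-X). \tag{4}$$
Indeed, complementing either set interchanges the two equations. So we may assume that both sets avoid the first node, and that $\min X\le\min Y$. The first equation then holds if $\min Y\in X$, and the second holds otherwise.

Call $X$ *tight* if $u\in X$, $s\notin X$ and $\rho(X)=p(X)$. Splitting off $us,sw$ violates (1) only if $w$ lies in a tight set. For tight sets $X$ and $Y$, the arc $us$ makes (3) strict, which excludes the second equation in (4). The first equation and (2) then show that $X\cup Y$ is tight.

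Some arc leaves $s$, because $D$ is Eulerian. If none is suitable, then a single tight set $X$ contains all their heads. Every arc leaving $s$ enters $X$, and at least one arc entering $s$ comes from $X$. Thus $\rho(X+s)<\rho(X)=p(X+s)$, a contradiction. ■

**Proof of Lemma 1.2:** We use induction on $n=|V|$. If $n=1$, then $r=0$ and empty colours suffice. Otherwise let $s$ be the last node. With $r(s)$ temporarily lowered to $0$, apply Lemma 3.1 until $s$ is isolated. Delete $s$ and apply the induction hypothesis. In each colour, replace every arc $uw$ created by a splitting with its two original arcs $us,sw$. This gives a packing in $D$ that meets the requirement of every node before $s$.

Consider a colour with an arc entering $s$. Let $y$ be the earliest node that reaches $s$ in this colour, and fix a $y$–$s$ path in it. Remove from the colour all arcs entering $s$ except the one on this path. No requirement is harmed. If a node $v$ was reached through $s$ from an earlier node $y'$, then $v$ is still reached from $y$, and $y\le y'<v$.

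Each colour now has at most one arc entering $s$. There are at least $r(s)$ colours and, by (1), at least $r(s)$ arcs entering $s$. We can therefore give unused arcs entering $s$ to colours that have none, until at least $r(s)$ colours have one. These arcs all come from earlier nodes, so the requirement of $s$ is met. This proves existence.

We turn to the running time. To isolate $s$, go once through the ordered pairs $(u,w)$, including those with $u=w$. For each, split off as many pairs $us,sw$ as (1) permits with $r(s)$ lowered to $0$. Binary search finds this number, since (1) can be tested with at most $n$ minimum cut computations. Splitting neither increases $\rho$ nor creates arcs at $s$, so a pair that cannot be split now cannot be split later. By Lemma 3.1, this single pass isolates $s$.

To store the packing, partition $\{1,\dots,k\}$ into intervals on which the colours agree up to parallel arcs. Removing arcs that enter $s$ is done once per interval. The other operations are of two kinds:

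- To undo $m$ splittings that created arcs $uw$, reroute through $s$ the first $m$ colours that use an arc $uw$, or all of them if there are fewer. No colour uses two such arcs, since the construction leaves each colour with at most one arc entering each node.
- To hand out unused arcs $us$, give them to the first colours that have no arc entering $s$, as long as any are needed and available.

Each operation cuts at most one interval in two, and there are $O(n^2)$ operations per node. Hence there are $O(n^3)$ intervals in all, and the running time is polynomial. ■

## 4 Decomposing Fractional Solutions

We now prove Theorem 1.1. Form an Eulerian digraph $D$ by replacing each edge $e$ of $G$ with $kx_e$ arcs in each direction. Then $\rho(X)=k\,x(\delta(X))\ge kf(X)$. Call $X$ *deficient* if $\rho(X)<k$. Thus $f$ vanishes on deficient sets.

It suffices to find a packing in $D$ such that, for every $i$, the function $f$ vanishes on all unions of components of $B_i$. For then let $h_i$ be the incidence vector of the edges that have an arc in $B_i$. A set crossed by none of these edges is a union of components of $B_i$, so $h_i$ is an $f$-connector. Each edge $e$ has only $2kx_e$ arcs, so $\sum_i h_i\le 2kx$. (If $G$ has parallel edges, the algorithm assigns their arcs to the colours in order, which adds at most $2|E|$ intervals.)

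### 4.1 Proper Functions

Order the nodes greedily. If $S$ is the set chosen so far, choose next a node $v\notin S$ that maximizes $\lambda(S,v)$, and put $r(v)=\min\{k,\lambda(S,v)\}$. Condition (1) holds by construction. Let $B_1,\dots,B_k$ be the packing given by Lemma 1.2.

Call $a$ a *leader* if $r(a)<k$; the first node is one. A *block* consists of a leader and all following nodes up to, but not including, the next leader. The blocks partition $V$. When a leader $a$ was chosen, no remaining node had a larger value of $\lambda$. Therefore
$$\text{for every leader $a$ and every } b\ge a,\text{ there is } Y \text{ with } b\in Y\subseteq V_{\ge a}\text{ and }\rho(Y)\le r(a)<k. \tag{5}$$

**Lemma 4.1** *Each block lies within one component of each $B_i$.*

**Proof:** Let $b$ belong to the block with leader $a$. Let $c$ be the earliest node that reaches $b$ in $B_i$, allowing $c=b$. A node that is not a leader is reached from an earlier node in every colour, so $c$ is a leader. If $c=a$, we are done. Otherwise $c\in V_{<a}$.

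Take $Y$ as in (5). By (1), $\min Y$ is a leader. Since $a\le\min Y\le b$, it is $a$, and so $a\in Y$. Moreover, $a$ is reachable from $V_{<a}$ in at least $r(a)\ge\rho(Y)$ colours. A $c$–$b$ path in $B_i$ has an arc entering $Y$, and by Claim 2.1 this arc also lies on a path to $a$ in $B_i$. Hence $a$ and $b$ are in the same component. ■

**Lemma 4.2** *If $f$ is proper, then $f$ vanishes on each block.*

**Proof:** Let $a$ be a leader. By (5), $V_{\ge a}$ is a union of deficient sets. Choose such sets with the least total size. If two of them, $Y$ and $Z$, intersect, then (3) shows that one of the differences, say $Y-Z$, is deficient. Replacing $Y$ by $Y-Z$ keeps the union and lowers the total size. So the sets are disjoint, and $f(V_{\ge a})=0$. Taking the complement gives $f(V_{<a})=0$.

The last block has the form $V_{\ge a}$. Any other block is the complement of a disjoint union $V_{<a}\cup V_{\ge a'}$, where $a<a'$ are consecutive leaders. In both cases $f$ vanishes on it. ■

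By Lemma 4.1, a union of components of $B_i$ is a disjoint union of blocks. By Lemma 4.2, $f$ vanishes on it. The ordering takes $O(|V|^2)$ minimum cut computations, so Theorem 1.1 holds for proper functions.

### 4.2 Downward Monotone Functions

Add a new node $z$, joined to every $v\in V$ by $k$ pairs of opposite arcs $zv,vz$. Let $\rho^+$ denote the in-degree function of the enlarged digraph. For each $v$ in turn, delete as many of its pairs as possible subject to
$$\rho^+(Y)\ge k\qquad\text{for every nonempty }Y\subseteq V.$$
This takes one minimum cut computation per node. Since $\rho^+$ never increases, every surviving arc $zv$ enters some $Y\subseteq V$ with $\rho^+(Y)=k$. Such a set is deficient in $D$, so $f(Y)=0$.

Place $z$ first, order $V$ arbitrarily, and apply Lemma 1.2 with $r(z)=0$ and $r=k$ on $V$. In every colour $B_i$, each node of $V$ is reachable from an earlier node, and hence from $z$. We claim that the sets $B_i-z$, obtained by dropping the arcs at $z$, form the required packing in $D$.

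Let $X\subseteq V$ be a nonempty union of components of $B_i-z$. A path from $z$ to $X$ in $B_i$ must start with an arc $zv$ with $v\in X$. Choose $Y\subseteq V$ containing $v$ with $\rho^+(Y)=k$. By Claim 2.1, every $a\in Y$ is reached in $B_i$ by a path from $z$ that starts with $zv$. The rest of this path lies in $B_i-z$, so $a\in X$.

Thus $\emptyset\ne Y\subseteq X$, and downward monotonicity gives $f(X)\le f(Y)=0$. This completes the proof of Theorem 1.1. ■

## 5 Conclusions

Both cases of Theorem 1.1, including the time bound, follow from the Ordered Packing Lemma and a count of the arcs entering a minimum cut. Sections 4.1 and 4.2 use only that $D$ is Eulerian and $\rho\ge kf$. They therefore apply to an Eulerian orientation of any Eulerian graph with $|\delta(X)|\ge 2kf(X)$ for all $X$. Taking $f(X)=1$ when $X$ separates a terminal pair recovers the Forest Packing Lemma [4, Lemma 1.3]. Our argument does not settle the conjectured extension to all $\{0,1\}$ skew supermodular functions [4, Conjecture 1.4].
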